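\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\abs}[1]{|#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xd}{x^\dag}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The price of convexity in flexible regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible regularization allows the exponent of the penalty to vary from one coefficient to the next. To find out what this freedom can achieve, we ask for one weakly lower semicontinuous penalty on $\ell^2$, independent of the operator and the noise level, which is order optimal on all Sobolev type balls for all compact injective linear operators with conditional H\"older stability. We determine exactly how close symmetric convex penalties come to this goal. Under a mild regularity condition on $\Lambda$, the optimal worst case error at noise level $\delta$ can be attained up to the factor $\Lambda(\delta)$ if and only if
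\[
\int_0^{1/2}\frac{\ln\Lambda(\delta)}{\delta\,(\ln\delta)^2}\,d\delta=\infty .
\]
Thus the loss $\delta^{-1/\ln\ln(1/\delta)}$ is attainable, but no power of $\ln(1/\delta)$ is, however the regularization parameter is chosen. The same barrier holds for all penalties $\sum w_k|x_k|^{p_k}$ with $\inf p_k>0$, and a constant exponent loses a power of $\delta$. In contrast, an explicit penalty of F-norm type, whose exponents tend to zero, loses only a constant factor.
\end{abstract}

\section{Introduction}

We consider ill-posed equations whose unknown is a sequence of coefficients, and their regularization by means of a penalty. Since the work \cite{DDD}, weighted $\ell^p$ penalties have been a standard choice. Their weights and their exponent encode the smoothness or sparsity of the solution, which is usually unknown. Lorenz and Resmerita \cite{LR} proposed the flexible penalties $\sum\abs{x_k}^{p_k}$ and asked how the exponents should be related to a priori information. The choice of the functional is also left open in \cite{GLR}. Both papers keep the exponents bounded away from zero in order to obtain coercivity.

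If the smoothness class is known, then its norm is a penalty which turns conditional stability into a convergence rate \cite{CY}. For unknown smoothness, the known optimality results tie the operator to the scale of spaces. This is done by two-sided link conditions in \cite{Natterer,HofmannMathe} and by stability estimates in a norm of the scale in \cite{EH,WH}. In these works the range of smoothness is limited by the penalty. Hohage and Miller \cite{HM} showed that Besov penalties of $\ell^1$ type have no such upper limit for finitely smoothing operators. For $\ell^1$ regularization, rates hold under much weaker assumptions \cite{BFH,FG}, but these are not shown to be the best possible ones for the given operator.

In this work we compare the error with the best worst case error of any method that knows the class. We ask whether one penalty can match it for all classes and all compact, injective, H\"older stable linear operators. The penalty must not depend on the operator or on the noise level. Our main result, Theorem~\ref{thm:main}, concerns Sobolev and Besov type balls and $p$-convex penalties. The latter include the symmetric convex ones and all $\sum w_k\abs{x_k}^{p_k}$ with $\inf p_k>0$. None of them is order optimal in this sense, and an integral test decides which regular loss factors can be attained. We then show that the barrier disappears for a penalty built from the exponents $p_j=1/j$. For this penalty we also obtain error bounds on sparsity classes and for injective, weakly continuous nonlinear operators with conditional stability.

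Some of the ideas have predecessors. Regularization on compact sets and its analysis by the modulus of continuity are classical \cite{IVT}. So are the construction of an F-norm from a family of norms \cite{Rolewicz} and the problem of finding a convex function with prescribed level sets \cite{Fenchel}. Our counterexamples couple distant frequencies, as Seidman's example for least squares projection does \cite{Seidman}. In Bayesian nonparametrics, priors with tail exponents $p_k\to0$ were recently shown to adapt to smoothness \cite{ACE}. A different barrier for convex penalties, in regression with random design, is established in \cite{CM}.

\section{Approximation classes and universal penalties}
\label{sec:setting}

We work in the real space $\ell^2$ with canonical basis $\{e_k\}$, and $Y$ denotes a Hilbert space. An \emph{approximation scheme} is a sequence $\{0\}=\Sigma_1\subsetneq\Sigma_2\subset\cdots$ in which each $\Sigma_j$ is a finite union of finite dimensional subspaces of $\ell^2$. We fix $q\in[1,\infty]$ and set, for $s,\rho>0$,
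\[
E_j(x)=\dist(x,\Sigma_j),\qquad \abs{x}_s=\big\|(2^{sj}E_j(x))_{j\ge1}\big\|_{\ell^q},
\]
and $K(s,\rho)=\{x:\abs{x}_s\le\rho\}$. Each $E_j$ is absolutely homogeneous, $1$-Lipschitz and weakly lower semicontinuous. Moreover, $\norm{x}\le\abs{x}_s\le\abs{x}_t$ for $s\le t$, and $K(s,\rho)$ is compact.

\begin{example}\label{ex:schemes}
\begin{enumerate}
\item Let $P_j$ be the projection onto the coordinates $k<2^{j-1}$ and let $Q_jx=x-P_jx$. The \emph{linear scheme} is $\Sigma_j=P_j\ell^2$, so that $E_j(x)=\norm{Q_jx}$. The sets $K(s,\rho)$ are Besov type balls. For $q=2$ they are Sobolev type balls, since $\abs{x}_s^2$ is equivalent to $\sum k^{2s}x_k^2$, locally uniformly in $s>0$.
\item Fix $d\ge2$ and let $\Sigma_j$ consist of the sequences with fewer than $2^{j-1}$ nonzero entries, all among the first $2^{dj}$. For $q=\infty$ one has $\abs{x}_s<\infty$ if and only if $x$ lies in weak $\ell^r$ with $1/r=s+1/2$ and $\sum_{k>n}x_k^2=O(n^{-2s/d})$, cf.~\cite{DeVore}. Here $s$ measures sparsity.
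\end{enumerate}
\end{example}

Let $F:\mathcal D\subset\ell^2\to Y$, let $\xd\in\mathcal D$ and $\norm{F(\xd)-y^\delta}\le\delta$. The modulus of continuity is
\[
\omega(\delta,s,\rho)=\sup\{\norm{x-x'}: x,x'\in K(s,\rho)\cap\mathcal D,\ \norm{F(x)-F(x')}\le\delta\}.
\]
Every method has worst case error at least $\omega(\delta,s,\rho)/2$ on $K(s,\rho)\cap\mathcal D$, because the data $F(x)$ may come from $x$ or from $x'$. We call $F$ \emph{H\"older stable} if for every $s>0$ there is $\theta>0$ such that $\omega(\delta,s,\rho)=O(\delta^\theta)$ for all $\rho$. If $F=A$ is bounded and linear on $\ell^2$, then
\begin{equation}\label{eq:scaling}
\omega(M\delta,s,M\rho)=M\omega(\delta,s,\rho),\qquad \omega(\delta,s,\rho)\ge c\delta\quad\text{for small }\delta.
\end{equation}
The second relation follows by considering multiples of a nonzero element of $\Sigma_2$. Here and below, $c$ and $C$ are positive constants independent of $\delta$, $y^\delta$ and $\xd\in K(s,\rho)$.

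A \emph{penalty} is a weakly sequentially lower semicontinuous functional $R:\ell^2\to[0,\infty]$ with $R(0)=0$. It is \emph{$p$-convex}, where $0<p\le1$, if
\begin{equation}\label{eq:pconvex}
R(\lambda x+\mu x')\le\abs{\lambda}^pR(x)+\abs{\mu}^pR(x')\quad\text{whenever }\abs{\lambda}^p+\abs{\mu}^p\le1,
\end{equation}
with $0\cdot\infty=0$. Convex penalties with $R(-x)=R(x)$ are $p$-convex for every $p$. The penalty $\sum w_k\abs{x_k}^{p_k}$ is $p$-convex if $w_k\ge0$ and $p_k\ge p$. This follows termwise, by subadditivity if $p_k\le1$ and by convexity if $p_k\ge1$.

Our upper bounds are for the residual method (see \cite{GHS})
\begin{equation}\label{eq:residual}
x^\delta\in\argmin\{R(x): x\in\mathcal D,\ \norm{F(x)-y^\delta}\le2\delta\}.
\end{equation}
The lower bounds cover all parameter choices at once. For linear $A$, we call $x$ \emph{efficient} for the data $y$ if $R(x)<\infty$ and no $x'$ satisfies $R(x')\le R(x)$ and $\norm{Ax'-y}\le\norm{Ax-y}$ with one of the inequalities strict. Every minimizer of
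\[
\tfrac12\norm{Ax-y}^2+\alpha R(x),\qquad\alpha>0,
\]
is efficient. The solutions of \eqref{eq:residual} with the smallest residual are efficient for $y^\delta$.

We say that $R$ is \emph{universal with loss $\Lambda$} if the following holds for the linear scheme. For every compact, injective, H\"older stable linear operator $A$ and all $s,\rho>0$ there are $C$ and $\delta_0$ such that, whenever $\delta\le\delta_0$, $\xd\in K(s,\rho)$ and $\norm{A\xd-y^\delta}\le\delta$, some $x$ which is efficient for $y^\delta$ satisfies
\[
\norm{x-\xd}\le C\,\Lambda(\delta)\,\omega(\delta,s,\rho).
\]
Note that this even allows choosing $\alpha$ with knowledge of $\xd$. A loss is \emph{regular} if
\[
\Lambda(2^{-u})=2^{u\eps(u)}\quad(u\ge1),
\]
where $\eps$ is positive and nonincreasing and $\sqrt u\,\eps(u)$ is nondecreasing. Such a function $\eps$ is continuous and satisfies $u\eps(u)\ge\eps(1)\sqrt u$.

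\begin{theorem}\label{thm:main}
Let $0<p\le1$ and let $\Lambda$ be a regular loss. There exists a $p$-convex penalty which is universal with loss $\Lambda$ if and only if
\begin{equation}\label{eq:star}\tag{*}
\int_1^\infty\frac{\eps(u)}{u}\,du=\infty .
\end{equation}
In this case the penalty can be chosen symmetric and strictly convex.
\end{theorem}

The two implications are proved in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The substitution $\delta=2^{-u}$ turns \eqref{eq:star} into the condition in the abstract.

\begin{example}
The function $\eps(u)=(\ln(u\ln2+a))^{-\beta}$, with $\beta>0$ and $a$ large, defines a regular loss. Hence the loss
\[
\delta^{-1/(\ln\ln(1/\delta))^\beta}
\]
is attained by a $p$-convex penalty if and only if $\beta\le1$. In particular, no $p$-convex penalty is universal with a bounded loss, with a power of $\ln(1/\delta)$, or with the loss $\exp\sqrt{\ln(1/\delta)}$.
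\end{example}

\section{Universal penalties - the convex case}
\label{sec:upper}

In this section and the next one we use the linear scheme. We construct a convex penalty whose sublevel sets resemble
\[
\{x:\norm{Q_jx}\le2^{-(G(j)-T)j}\ \text{for all }j\},
\]
where $G$ increases very slowly to infinity. Up to a given level $l$, such a set is close to a ball of smoothness $G(l)-T$. The variation of $G$ causes the loss, while $G\to\infty$ makes every smoothness available as $T\to\infty$.

\begin{theorem}\label{thm:upper}
Let $\Lambda$ be a regular loss satisfying \eqref{eq:star}. Then there is a symmetric, strictly convex penalty $R$ with the following property. For every bounded linear $A:\ell^2\to Y$ and all $s,\rho>0$ there is $\delta_0$ such that the solution of \eqref{eq:residual} satisfies
\[
\norm{x^\delta-\xd}\le\Lambda(\delta)\,\omega(\delta,s,\rho)
\]
whenever $\delta\le\delta_0$, $\xd\in K(s,\rho)$ and $\norm{A\xd-y^\delta}\le\delta$.
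\end{theorem}

\begin{proof}
Define
\[
G(u)=\ln\Big(1+\int_1^u\frac{\eps(v)}v\,dv\Big),\qquad\text{so that}\quad uG'(u)=\eps(u)e^{-G(u)}.
\]
By \eqref{eq:star} we have $G(u)\to\infty$. Since $e^{G(u)}\le1+\eps(1)\ln u$, we also have $u^2G'(u)\to\infty$. Regularity gives $\int_1^l\eps(u)\,du\le2l\eps(l)$. Together with $e^{-G}\to0$ and $l\eps(l)\to\infty$ this yields
\begin{equation}\label{eq:drift}
\Gamma(l):=\max_{1\le j\le l}j\,(G(l)-G(j))\le\int_1^luG'(u)\,du=o(l\eps(l)).
\end{equation}

Let $T_1=0$ and define recursively
\[
N_n=\max\{l\in\N:G(l)\le2T_n+2\},\qquad T_{n+1}=T_n+1/N_n .
\]
Then $T_n\to\infty$, since otherwise the $N_n$ would be bounded. Further set
\[
r_{n,j}=2^{j(T_n-G(j))},\quad V_n=r_{n,1}^2\Big(1+\sum_{k<n}N_kW_k\Big),\quad W_n=\frac{V_n}{\min_{j\le N_n}r_{n,j}^2},
\]
and
\[
R(x)=\norm{x}^2+\sum_{n\ge1}W_n\sum_{j\le N_n}\big(\norm{Q_jx}-r_{n,j}\big)_+^2 .
\]
This penalty is symmetric, strictly convex and coercive. If $\norm{Q_jz}\le r_{n,j}$ for all $j$, then the terms of the outer sum with index at least $n$ vanish, and $\norm z\le r_{n,1}$. Therefore
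\begin{align}
\norm{Q_jz}\le r_{n,j}\ \text{for all }j\quad&\Longrightarrow\quad R(z)\le V_n,\label{eq:in}\\
R(x)\le V_n\quad&\Longrightarrow\quad\norm{Q_jx}\le2r_{n,j}\ \text{for }j\le N_n,\label{eq:out}
\end{align}
where \eqref{eq:out} follows from the choice of $W_n$. By \eqref{eq:in}, $R$ is finite on finitely supported sequences. Hence \eqref{eq:residual} has a unique solution.

We now estimate the error. We shall gain an unbounded factor over $\Lambda$, so by \eqref{eq:scaling} we may assume $\rho\ge1$. Let $l$ be the least integer with $\max\{1,\norm A\}\,\rho\,2^{-sl}\le\delta$. Then $z=P_l\xd$ is feasible in \eqref{eq:residual}. Set
\[
T=G(l)-s+\frac{\log_2\rho}{l}.
\]
The function $G(u)+(\log_2\rho)/u$ is unbounded and eventually increasing. For small $\delta$ its maximum on $[1,l]$ is thus attained at $l$, which means that
\[
\rho\,2^{-sj}\le2^{j(T-G(j))}\quad\text{for }j\le l.
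\]
Let $n$ be minimal with $T_n\ge T$. Then $R(x^\delta)\le R(z)\le V_n$ by \eqref{eq:in}. For small $\delta$ we have $n\ge2$ and $2T_{n-1}+2\ge2T\ge G(l)$. Consequently $N_n\ge N_{n-1}\ge l$ and $T_n\le T+1/l$. Now \eqref{eq:out} gives
\[
\norm{Q_jx^\delta}\le4\rho\,2^{j(G(l)-G(j))}2^{-sj}\quad\text{for }j\le l.
\]
Thus $P_lx^\delta\in K(s,M\rho)$ with $M=4l\,2^{\Gamma(l)}$. The case $j=l$ shows that both $\norm{Q_lx^\delta}$ and $\norm{AQ_lx^\delta}$ are at most $4\delta$. Using \eqref{eq:scaling} we obtain
\[
\norm{x^\delta-\xd}\le\omega(7\delta,s,M\rho)+4\delta\le CM\omega(\delta,s,\rho).
\]
With $u=\log_2(1/\delta)$ we have $l/u\to1/s$, hence $l\eps(l)\le Cu\eps(u)$ by regularity. By \eqref{eq:drift}, $\log_2M=o(u\eps(u))$, and so $M/\Lambda(\delta)\to0$.
\end{proof}

\begin{remark}
If $\norm{y^\delta}>2\delta$, the Lagrange multiplier rule shows that $x^\delta$ is the Tikhonov minimizer whose residual equals $2\delta$. Otherwise $x^\delta=0$. Theorem~\ref{thm:upper} is therefore also a statement about convex Tikhonov regularization with the discrepancy principle.
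\end{remark}

\section{Lower bounds - the \texorpdfstring{$p$}{p}-convex case}
\label{sec:lower}

Next we prove that \eqref{eq:star} is necessary. We first show that a $p$-convex penalty must prefer some rough spike to a smoother spike at a comparable level. Then we construct an operator for which this preference leads to a large error.

In the following two propositions, $R$ is a $p$-convex penalty which is finite on a dense set, and $b=2^{1/p}$. From \eqref{eq:pconvex} we have
\begin{equation}\label{eq:rules}
R(\lambda x)\le\abs\lambda^pR(x)\ \text{ for }\abs\lambda\le1,\qquad R\Big(\frac{x\pm x'}b\Big)\le\max\{R(x),R(x')\}.
\end{equation}
Let $f_j=e_{2^{j-1}}$. Then $2^{sj}\abs{\langle x,f_j\rangle}\le\abs x_s$, and $\abs{f_j}_s\le2\cdot2^{sj}$ for $s\ge1$. The cost of an approximate spike of height $a>0$ is
\[
\phi_j(a)=\min\{R(z):\norm{z-af_j}\le2^{-j}a\}.
\]
The minimum is attained by weak compactness and is finite by density. By \eqref{eq:rules}, $\phi_j(\lambda a)\le\lambda^p\phi_j(a)$ for $0<\lambda\le1$. In particular, $\phi_j$ is nondecreasing.

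Let $s\in[1,2]$, let $j$ be a power of two, $l\in\{j/2,2j\}$ and $2b^2\le M\le2^{j/10}$. Note that this forces $M\ge8$ and $j\ge32$. We call $(s,j,l,M)$ an \emph{obstacle} if its \emph{level} $\tau=\phi_j(M^32^{-sj})$ satisfies
\[
\tau=0\qquad\text{or}\qquad\tau<\phi_l(2^{-sl}/M).
\]

\begin{proposition}\label{prop:obstacles}
\begin{enumerate}[\it (i)]
\item Let $\eps$ belong to a regular loss which violates \eqref{eq:star}. For every interval $I\subset[1,2]$ of positive length there are obstacles with $s\in I$, $M=2^{10j\eps(j)}$ and arbitrarily large $j$.
\item Let $R$ be homogeneous, that is, $R(\lambda x)=\abs\lambda^rR(x)$ for some $r>0$. Then for $s=1$ or for $s=2$ there are obstacles with $M=2^{j/13}$ and arbitrarily large $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By monotonicity, $\sum_k\eps(2^k)<\infty$. In particular, the stated $M$ lies in the required range for large $j$. We may assume $I=[\sigma,\sigma+4\Delta]$. Suppose that there is no such obstacle with $j\ge j_0$. We take the power of two $j_0$ so large that $M$ is in range for $j\ge j_0$ and $50\sum_{k\ge0}\eps(2^kj_0)\le\Delta$.

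The functions $\psi_j(t)=\phi_j(2^{-tj})$ are nonincreasing, and
\[
\phi_j(M^32^{-sj})=\psi_j(s-30\eps(j)),\qquad\phi_l(2^{-sl}/M)\ge\psi_l(s+20\eps(j)).
\]
Hence, for all powers of two $j\ge j_0$ and $l\in\{j/2,2j\}$,
\begin{equation}\label{eq:step}
\psi_j(t)>0\quad\text{and}\quad\psi_j(t)\ge\psi_l(t+50\eps(j))\qquad\text{if }t+30\eps(j)\in I.
\end{equation}
Let $j=2^kj_0$. We apply \eqref{eq:step} along $j_0,2j_0,\dots,j$, starting at $t=\sigma$, and along $j,j/2,\dots,j_0$, starting at $t=\sigma+2\Delta$. In each chain the argument increases by at most $\Delta$ in total. This gives
\[
\psi_j(\sigma+\Delta)\le\psi_{j_0}(\sigma),\qquad0<\psi_{j_0}(\sigma+3\Delta)\le\psi_j(\sigma+2\Delta).
\]
On the other hand, $\psi_j(\sigma+2\Delta)\le2^{-p\Delta j}\psi_j(\sigma+\Delta)$. Therefore
\[
0<\psi_{j_0}(\sigma+3\Delta)\le2^{-p\Delta j}\psi_{j_0}(\sigma),
\]
which is false for large $j$.

(ii) Here $\phi_j(a)=(c_ja)^r$ with $0\le c_j<\infty$. Let $\mu=1/13$ and let $j$ be a large power of two. If neither $(1,j,2j,2^{\mu j})$ nor $(2,2j,j,2^{2\mu j})$ is an obstacle, then $c_j,c_{2j}>0$ and
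\[
c_j2^{(3\mu-1)j}\ge c_{2j}2^{-(2+\mu)j},\qquad c_{2j}2^{(6\mu-4)j}\ge c_j2^{-(2+2\mu)j}.
\]
Multiplying these inequalities gives $12\mu\ge1$, a contradiction.
\end{proof}

An obstacle provides a cheap rough element $z$ and a smooth element $\xd$ such that cheap elements near their span cannot approximate $\xd$.

\begin{proposition}\label{prop:local}
Let $(s,j,l,M)$ be an obstacle with level $\tau$, and let $i=j/4$. There exist $k\in\N$, a sign in
\[
\xd=2^{-sl}f_l\pm2^{-si}f_i\in K(s,4),
\]
and an element $z$ with $R(z)\le\tau$, $\norm z\le\norm{\xd}/4$ and
\begin{equation}\label{eq:z}
\norm{z-M2^{-sj}f_j}\le2^{-j}M2^{-sj},
\end{equation}
such that the following holds if $\tau>0$. Every $x=\xi\xd+\lambda z+w+g$ with $R(x)\le\tau$ and
\begin{equation}\label{eq:near}
\abs\xi,\abs\lambda\le6M,\qquad\norm w\le6M2^{-8j},\qquad\norm{P_kg}\le2^{-k}(\norm g+1)
\end{equation}
satisfies $\norm{x-\xd}>\norm{\xd}/2$.
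\end{proposition}

\begin{proof}
Let $Z$ attain the minimum $\phi_j(M^32^{-sj})$ and set $z=Z/M^2$. Then \eqref{eq:z} holds. Since $6M\le M^2$, we have $R(\lambda z)\le\tau$ for $\abs\lambda\le6M$. For $\lambda$ and $w$ as in \eqref{eq:near} and for either sign,
\begin{equation}\label{eq:small}
\norm{\lambda z+w}\le18M^22^{-sj}\le\tfrac142^{-sj/4}\le\tfrac14\norm{\xd}.
\end{equation}
This proves the claims on $z$. From now on let $\tau>0$.

We first show that for one of the signs the assertion holds when $g=0$. Suppose that $x=\xi\xd+\lambda z+w$ violates it. Then $\xi\ge1/4$ by \eqref{eq:small}. We subtract $\lambda z$, divide by $b$ and multiply by $1/(4\xi)$. By \eqref{eq:rules},
\[
R\Big(\frac{\xd+w/\xi}{4b}\Big)\le\tau,\qquad\text{where}\quad\norm{w/\xi}\le24M2^{-8j}\le2^{-6j}\le2^{-l}2^{-sl}.
\]
If this happens for both signs, we add the two elements and divide by $b$. The terms with $f_i$ cancel, and we get
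\[
R\Big(\frac{2^{-sl}f_l+\bar w}{2b^2}\Big)\le\tau\qquad\text{with}\quad\norm{\bar w}\le2^{-l}2^{-sl}.
\]
Hence $\phi_l(2^{-sl}/M)\le\phi_l(2^{-sl}/(2b^2))\le\tau$, which contradicts the definition of an obstacle. We fix a sign for which there is no violation with $g=0$.

Now suppose that for every $k$ there is a violation $x_k=h_k+g_k$, where $h_k$ lies in the weakly compact set $\mathcal H$ of all $\xi\xd+\lambda z+w$ allowed by \eqref{eq:near}. The $x_k$ are bounded, hence so are the $g_k$, and \eqref{eq:near} shows that $g_k\rightharpoonup0$. A subsequence of $x_k$ thus converges weakly to some $h\in\mathcal H$. By lower semicontinuity, $R(h)\le\tau$ and $\norm{h-\xd}\le\norm{\xd}/2$. This is a violation with $g=0$.
\end{proof}

It remains to build infinitely many obstacles into a single operator.

\begin{theorem}\label{thm:lower}
Let $R$ be a $p$-convex penalty and let $\Lambda$ be a regular loss which violates \eqref{eq:star}. Then there are a compact, injective, H\"older stable linear operator $A$, numbers $s\in[1,2]$ and $\rho>0$, sequences $\delta_n\to0$ and $L_n\to\infty$, elements $\xd_n\in K(s,\rho)$ and data $y_n$ with $\norm{A\xd_n-y_n}\le\delta_n$, such that every $x$ which is efficient for $y_n$ satisfies
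\[
\norm{x-\xd_n}\ge L_n\,\Lambda(\delta_n)\,\omega(\delta_n,s,\rho).
\]
If $R$ is in addition homogeneous, then the same holds with $\Lambda(\delta)=\delta^{-1/120}$.
\end{theorem}

\begin{proof}
If $\{R<\infty\}$ is not dense, some finitely supported $\xd$ has positive distance from it. For $Ax=(x_k/k)_k$ we have $\norm u\le2^j\norm{Au}+\norm{Q_ju}$ for all $j$. So $A$ is H\"older stable with $\omega(\delta,1,\rho)=O(\sqrt\delta)$, and the claim follows with $\xd_n=\xd$. We may therefore assume density.

\emph{Step 1: Choice of the obstacles.} We choose obstacles $(s_n,j_n,l_n,M_n)$ successively from Proposition~\ref{prop:obstacles}. Let $\tau_n,i_n,k_n,\xd_n,z_n$ be given by Proposition~\ref{prop:local}, and set
\[
\delta_n=2^{-9j_n},\qquad v_n=z_n-\xd_n .
\]
Note that $\norm{v_n}\le2\norm{\xd_n}\le1$. We take $j_{n+1}$ so large that
\begin{equation}\label{eq:gaps}
j_{n+1}\ge64j_n,\qquad i_{n+1}\ge k_n,\qquad\norm{Q_{i_{n+1}}z_n}\le\delta_n .
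\end{equation}
We also arrange that some $s\in[1,2]$ lies in all the intervals $I_n=[s_n-1/j_n,s_n]$. For the first assertion we use part (i) of the proposition. Starting with $I_0=[1,2]$, we choose $s_n$ in the upper half of $I_{n-1}$ and $j_n$ so large that $I_n\subset I_{n-1}$. Then $\Lambda(\delta_n)\le2^{9j_n\eps(j_n)}=M_n^{9/10}$. For the second assertion we use part (ii) with constant $s_n=s$, and then $M_n=\delta_n^{-1/117}$. In both cases
\begin{equation}\label{eq:ratio}
M_n/\Lambda(\delta_n)\to\infty\qquad\text{and}\qquad\xd_n\in K(s,4).
\end{equation}

\emph{Step 2: The operator.} Put $i_0=1$ and $H_m=(P_{i_{m+1}}-P_{i_m})\ell^2$ for $m\ge0$. These spaces form an orthogonal decomposition of $\ell^2$, and $f_{i_m},f_{j_m},f_{l_m}\in H_m$ for $m\ge1$. Let $D$ be the compact operator which multiplies by $2^{-m}$ on $H_m$. We define $A$ so that
\[
\norm{Au}^2=\inf\Big\{\norm{Dw}^2+\sum_{m\ge1}\delta_m^2(\lambda_m^2+\beta_m^2)\Big\},
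\]
where the infimum is taken over all representations
\begin{equation}\label{eq:rep}
u=w+\sum_{m\ge1}u_m,\qquad u_m=\lambda_mv_m+\beta_m\xd_m/M_m,
\end{equation}
with finitely many nonzero coefficients. The infimum is the squared distance in $\ell^2\oplus\ell^2\oplus\ell^2$ from $(Du,0,0)$ to the subspace $S$ of all triples $(D\sum u_m,(\delta_m\lambda_m),(\delta_m\beta_m))$. So we can take $Y=S^\perp$ and let $Au$ be the orthogonal projection of $(Du,0,0)$ onto $Y$. This operator is linear and compact, and
\begin{equation}\label{eq:Asmall}
\norm{Av_n}\le\delta_n,\qquad\norm{A\xd_n}\le M_n\delta_n .
\end{equation}

We claim that if $\norm{Au}<\gamma$, then for every $n\ge1$ one can write
\begin{equation}\label{eq:dec}
u=\lambda v_n+\beta\xd_n/M_n+w'+g,\qquad\abs\lambda,\abs\beta\le\gamma/\delta_n,\quad\norm{w'}\le2^{j_n}\gamma,
\end{equation}
where
\begin{equation}\label{eq:tail}
\norm{P_{i_{n+1}}g}\le2^{-i_{n+1}}(\norm g+\gamma),\quad\text{and hence}\quad\norm g\le2\norm{Q_{i_{n+1}}g}+\gamma .
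\end{equation}
To see this, take a representation \eqref{eq:rep} of cost less than $\gamma^2$ and write $w=\sum w_m$ with $w_m\in H_m$. Set
\[
w'=\sum_{m\le n}w_m+\sum_{m<n}u_m,\qquad g=\sum_{m>n}(w_m+u_m).
\]
Then $\norm{w'}\le(2^n+2\sum_{m<n}\delta_m^{-1})\gamma\le2^{j_n}\gamma$, which gives \eqref{eq:dec}.

Let $u_m^0\in H_m$ be obtained from $u_m$ by replacing $z_m$ with $M_m2^{-s_mj_m}f_{j_m}$. Since $f_{j_m}\perp\xd_m$, \eqref{eq:z} yields $\norm{u_m-u_m^0}\le2^{-j_m}\norm{u_m^0}$. The sum $g^0=\sum_{m>n}(w_m+u_m^0)$ is orthogonal, so $\norm{u_m^0}\le\norm{g^0}+2^m\gamma$ for $m>n$. Therefore
\[
\norm{g-g^0}\le\sum_{m>n}2^{m-j_m}(\norm{g^0}+\gamma)\le2^{1-j_{n+1}/2}\big(\norm g+\norm{g-g^0}+\gamma\big).
\]
This implies $\norm{g-g^0}\le2^{-i_{n+1}}(\norm g+\gamma)$. As $P_{i_{n+1}}g^0=0$, we obtain \eqref{eq:tail}.

\emph{Step 3: Injectivity and stability.} Let $\norm{Au}<\gamma\le\delta_n^2$. Then \eqref{eq:dec} gives $\norm{u-g}\le3\sqrt\gamma$, and by \eqref{eq:tail},
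\[
\norm u\le2\norm{Q_{i_{n+1}}u}+10\sqrt\gamma .
\]
If $Au=0$, we let first $\gamma\to0$ and then $n\to\infty$ and find $u=0$. For small $\gamma$, choose $n$ with $\delta_{n+1}^2<\gamma\le\delta_n^2$. Then $2^{-i_{n+1}}=\delta_{n+1}^{1/36}<\gamma^{1/72}$, and thus
\[
\norm u\le2\abs u_t\,\gamma^{t/72}+10\sqrt\gamma\qquad\text{for all }t>0 .
\]
So $A$ is H\"older stable.

In the last two steps we fix $n$ and omit it as a subscript. The constants do not depend on $n$.

\emph{Step 4: The modulus at $\delta=\delta_n$.} Let $\abs u_s\le8$ and $\norm{Au}\le\delta$. We use \eqref{eq:dec} with $\gamma=2\delta$, so that $\abs\lambda,\abs\beta\le2$. For $Q=Q_{i_{n+1}}$ we have $Qg=Qu-\lambda Qz-Qw'$. Moreover, $\norm{Qu}\le8\delta$ and $\norm{Qz}\le\delta$ by \eqref{eq:gaps}. Hence \eqref{eq:tail} gives $\norm{w'+g}\le C2^{-8j}$. Taking the inner product of \eqref{eq:dec} with $f_j$ and using \eqref{eq:z} and $s\in I_n$, we find
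\[
\tfrac12\abs\lambda M2^{-s_nj}\le8\cdot2^{-sj}+C2^{-8j}\le C2^{-s_nj}.
\]
Thus $\abs\lambda\le C/M$. Since $2^{-8j}\le\norm{\xd}/M$, all parts of \eqref{eq:dec} are bounded by $C\norm{\xd}/M$. Consequently
\begin{equation}\label{eq:modulus}
\omega(\delta,s,4)\le C\norm{\xd}/M .
\end{equation}

\emph{Step 5: The error.} We take the data $y=Az$. By \eqref{eq:Asmall}, $\norm{A\xd-y}\le\delta$ and $\norm y\le(M+1)\delta$. Let $x$ be efficient for $y$. We show that $\norm{x-\xd}>\norm{\xd}/2$.

If $\tau=0$, then $z$ has zero penalty and zero residual. Hence $x=z$ by injectivity, and the claim follows from $\norm z\le\norm{\xd}/4$.

Let $\tau>0$. Comparison with $z$ gives $R(x)\le R(z)\le\tau$. Comparison with $0$ gives $\norm{Ax-y}\le\norm y$, so that $\norm{Ax}<5M\delta$. We apply \eqref{eq:dec} and \eqref{eq:tail} with $\gamma=5M\delta\le1$. As $i_{n+1}\ge k_n$, this yields a decomposition of $x$ which satisfies \eqref{eq:near}, with $\xi=\beta/M-\lambda$. The claim now follows from Proposition~\ref{prop:local}.

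Together with \eqref{eq:modulus} we get $\norm{x-\xd_n}\ge cM_n\,\omega(\delta_n,s,4)$, and \eqref{eq:ratio} completes the proof.
\end{proof}

The second assertion applies to every weighted $\ell^r$ penalty, $0<r<\infty$, and to every positive power of a lower semicontinuous seminorm.

\section{Universal penalties - the vanishing powers case}
\label{sec:fnorm}

The contradiction in Proposition~\ref{prop:obstacles}~(i) came from the factor $2^{-p\Delta j}$, which need not tend to zero if $p$ is replaced by $1/j$. We show that such exponents do remove the loss. In this section the approximation scheme is arbitrary. Let $\chi(a)=a/(1+a)$, $\chi(\infty)=1$, and
\begin{equation}\label{eq:R0}
R_0(x)=\norm x+\int_0^\infty\chi(\abs x_t)\,2^{-t}\,dt .
\end{equation}
By Fatou's lemma $R_0$ is a penalty, and $\norm x\le R_0(x)\le\norm x+2$. For the linear scheme it is subadditive, and it is an F-norm on the space of rapidly decreasing sequences.

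The exponents become visible for $q=\infty$. In this case $\abs x_t>\lambda$ is equivalent to $\sup_j(E_j(x)/\lambda)^{1/j}>2^{-t}$, and Fubini's theorem gives
\[
R_0(x)=\norm x+\frac1{\ln2}\int_0^\infty\min\Big\{1,\ \sup_j\Big(\frac{E_j(x)}\lambda\Big)^{1/j}\Big\}\frac{d\lambda}{(1+\lambda)^2}.
\]
So $R_0$ averages dilations of the functional which defines the space $\ell^\infty(p_j)$ of \cite{Simons,LR}, with $p_j=1/j$.

Throughout this section, $\mathcal D\subset\ell^2$ is weakly sequentially closed and $F:\mathcal D\to Y$ is injective and weakly sequentially continuous. We fix $s,\rho>0$ and consider $\xd\in K(s,\rho)\cap\mathcal D$. We call $x^\delta\in\mathcal D$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\norm{F(x^\delta)-F(\xd)}\le3\delta,\qquad R_0(x^\delta)\le R_0(\xd)+\frac1{\log_2(1/\delta)} .
\end{equation}
By the direct method, \eqref{eq:residual} with $R=R_0$ has solutions, and they are admissible. Note that this method uses neither $s$ nor $\rho$.

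\begin{proposition}\label{prop:conv}
As $\delta\to0$, one has $\norm{x^\delta-\xd}\to0$ uniformly over all $\xd\in K(s,\rho)\cap\mathcal D$ and all admissible $x^\delta$.
\end{proposition}

\begin{proof}
Otherwise there are $\delta_n\to0$, solutions $\xd_n$ and admissible $x_n$ with $\norm{x_n-\xd_n}\ge c$. The set $K(s,\rho)$ is compact and the $x_n$ are bounded. Along a subsequence, $\xd_n\to\bar x$ and $x_n\rightharpoonup x$. By \eqref{eq:adm}, $F(x)=F(\bar x)$, so $x=\bar x$. If $\Pi$ is the orthogonal projection onto the finite dimensional span of $\Sigma_j$, then
\[
E_j(x_n)^2\ge\norm{x_n-\Pi x_n}^2=\norm{\bar x-\Pi\bar x}^2+\norm{x_n-\bar x}^2+o(1).
\]
Hence $\liminf_nE_j(x_n)\ge c$ for every $j$, and $\abs{x_n}_t\to\infty$ for every $t>0$. Since also $\liminf\norm{x_n}\ge\lim\norm{\xd_n}$, dominated convergence yields
\[
\liminf_n\big(R_0(x_n)-R_0(\xd_n)\big)\ge(1-\chi(\rho))\int_0^s2^{-t}\,dt>0 .
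\]
This contradicts \eqref{eq:adm}.
\end{proof}

The next estimate takes the place of a source condition. It does not involve the operator.

\begin{proposition}\label{prop:key}
There are $C_0$ and $J_0$, depending only on $s$ and $\rho$, such that for all $J\ge J_0$, $\xd\in K(s,\rho)$ and $x\in\ell^2$,
\[
\norm{x-\xd}\le2^{-J},\quad R_0(x)\le R_0(\xd)+1/J\quad\Longrightarrow\quad\abs x_{s-C_0/J}\le\rho+2 .
\]
\end{proposition}

\begin{proof}
Let $l=\lfloor J/(2s)\rfloor$ and $h(t)=\chi(\abs x_t)-\chi(\abs{\xd}_t)$. For large $J$ and $t\le s$,
\begin{equation}\label{eq:low}
\sum_{j\le l}2^{tj}\abs{E_j(x)-E_j(\xd)}\le l\,2^{-J/2}\le1/J .
\end{equation}
The levels $j>l$ contribute at most $\rho2^{-(s-t)l}$ to $\abs{\xd}_t$. As $\chi$ is increasing and $1$-Lipschitz, we get
\[
h(t)\ge-1/J-\rho\,2^{-(s-t)l}\qquad\text{for }t\le s .
\]
Suppose that $\abs x_{s-\kappa}>\rho+2$ for some $\kappa\in(0,s)$. Then
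\[
h(t)\ge\chi(\rho+2)-\chi(\rho)>0\qquad\text{for }s-\kappa\le t\le s .
\]
By \eqref{eq:low}, the part of $(2^{sj}E_j(x))_j$ with $j\le l$ has $\ell^q$ norm at most $\rho+1$. The part with $j>l$ therefore has norm at least $1$. For $t>s$ this implies $\abs x_t\ge2^{(t-s)l}$, and so
\[
h(t)\ge\chi(\abs x_t)-1\ge-2^{-(t-s)l}\qquad\text{for }t>s .
\]
Integrating these three bounds and using $\norm x\ge\norm{\xd}-2^{-J}$, we obtain
\[
1/J\ge R_0(x)-R_0(\xd)\ge c\kappa-C/J .
\]
Thus $\kappa\le(C+1)/(cJ)$, and any $C_0>(C+1)/c$ will do.
\end{proof}

\begin{theorem}\label{thm:fnorm}
Under the assumptions of this section, the following estimates hold for small $\delta$, uniformly over all $\xd\in K(s,\rho)\cap\mathcal D$ and all admissible $x^\delta$.
\begin{enumerate}[\it (i)]
\item Let $\mathcal D=\ell^2$ and let $F$ be H\"older stable and Lipschitz on bounded sets. Then there is $\rho'$, independent of $\delta$, such that
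\[
\norm{x^\delta-\xd}\le\omega(4\delta,s,\rho')+\delta .
\]
If $F$ is linear, then $\norm{x^\delta-\xd}\le C\omega(\delta,s,\rho)$. In particular, for the linear scheme $R_0$ is universal with loss $\Lambda\equiv1$.
\item Suppose that $\omega(\delta,t,\rho+2)\le B\varphi(\delta)^{\theta(t)}$ for all $\delta\le\delta_0$ and $t\in[s_0,s]$, where $0<s_0<s$, the function $\theta$ is positive and Lipschitz, and $0<\varphi(\delta)\to0$ as $\delta\to0$. Then
\[
\norm{x^\delta-\xd}\le C\varphi(3\delta)^{\theta(s)}+\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=\norm{x^\delta-\xd}$ and define $J$ by $2^{-J}=\max\{\eta,\delta\}$. By Proposition~\ref{prop:conv}, $J\to\infty$ uniformly. Since $J\le\log_2(1/\delta)$, Proposition~\ref{prop:key} applies and gives
\[
\abs{x^\delta}_t\le\rho+2\qquad\text{for }t=s-C_0/J\ge s/2 .
\]

(i) Let $\theta\le1$ be a H\"older exponent for the smoothness $s$. Put $l=\lceil4J/(s\theta)\rceil$ and let $z$ be a best approximation of $x^\delta$ from $\Sigma_l$. Then $\norm{z-x^\delta}\le(\rho+2)2^{-2J/\theta}$. Moreover, $E_j(z)\le2E_j(x^\delta)$ for $j<l$ and $E_j(z)=0$ for $j\ge l$. As $l/J$ is bounded,
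\[
\abs z_s\le2\cdot2^{C_0l/J}(\rho+2)\le\rho'
\]
with a constant $\rho'\ge\rho$. The Lipschitz property of $F$ now gives
\begin{equation}\label{eq:boot}
\eta\le\omega\big(3\delta+C2^{-2J/\theta},s,\rho'\big)+C2^{-2J/\theta}.
\end{equation}
By H\"older stability, $2^{-J}\le C\delta^\theta+C2^{-2J}$. The last term can be absorbed for large $J$, so that $2^{-2J/\theta}\le C\delta^2$. Inserting this into \eqref{eq:boot} proves the first estimate. The second one follows from \eqref{eq:scaling}.

(ii) We may assume $\eta\ge\delta$. Write $\varphi=\varphi(3\delta)<1$. Both $x^\delta$ and $\xd$ lie in $K(t,\rho+2)$, and hence
\[
2^{-J}=\eta\le B\varphi^{\theta(s)-C/J}.
\]
For large $J$ the exponent is at least $\theta(s)/2$, which implies $\log_2(1/\varphi)\le C'J$. Thus $\varphi^{-C/J}$ is bounded, and the claim follows.
\end{proof}

\begin{example}
Take the linear scheme with $q=2$ and write $\norm x_t^2=\sum k^{2t}x_k^2$. Let $a,\sigma\ge0$ and $0<\gamma\le1$. Assume, as in \cite{EH}, that
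\[
\norm{x-x'}_{-a}\le C\norm{F(x)-F(x')}^\gamma
\]
on each $\norm\cdot_\sigma$-bounded subset of $\mathcal D$. By interpolation, part (ii) applies with $\varphi(\delta)=\delta$ and $\theta(t)=\gamma t/(t+a)$. It gives the rate $\delta^{\gamma s/(s+a)}$ for every $s>\sigma$. For the penalty $\norm\cdot_\sigma^2$, this rate is obtained in \cite[Theorem 2.2]{EH} for $\sigma\le s\le2\sigma+a$, there without continuity assumptions on $F$. Part (ii) also covers logarithmic stability, with $\varphi(\delta)=1/\ln(1/\delta)$.
\end{example}

\begin{remark}
Let $x_\alpha^\delta$ minimize $\frac12\norm{F(x)-y^\delta}^2+\alpha R_0(x)$ over $\mathcal D$ with the a priori choice $\alpha=\delta^2\log_2(1/\delta)$. Comparison with $\xd$ shows that $x_\alpha^\delta$ satisfies \eqref{eq:adm} with $\delta$ replaced by $C\delta\sqrt{\ln(1/\delta)}$. Hence Theorem~\ref{thm:fnorm} holds for $x_\alpha^\delta$ with this noise level, and no search for the parameter is needed.
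\end{remark}

\section{Conclusions and remarks}

We have compared three kinds of penalties by their worst case performance over all compact, injective, H\"older stable linear operators and all degrees of smoothness. A constant exponent costs a power of the noise level. The best $p$-convex penalties cost a subpolynomial factor, which is described by the test \eqref{eq:star}. The penalty \eqref{eq:R0} costs only a constant. It also suggests a rule for the exponents: the error of approximation with $n$ coefficients should carry an exponent of order $1/\ln n$. With the second scheme of Example~\ref{ex:schemes}, the same construction adapts to an unknown sparsity exponent.

The lower bound has a definite scope. The operator is constructed from the penalty, so Theorem~\ref{thm:lower} does not exclude optimal convex penalties that depend on the operator or on the noise level. It concerns the worst case over a ball of the linear scheme, and its proof uses the symmetry contained in \eqref{eq:pconvex}. We do not know whether symmetry can be dropped. Finally, $R_0$ is not a sum over coefficients, and it remains open whether a penalty $\sum w_k\abs{x_k}^{p_k}$ with $\inf p_k=0$ can be universal with bounded loss.

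\end{document}
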